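\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathbb V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\cl}{\mathrm{cl}}

\title{How Many Agents Must Be Observed?\\
Worst-Case Rates for Lipschitz Population-Dependent Controls\\
in Mean Field Control with Common Noise}
\author{Claude}
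\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field control with common noise when the control sees the current states of $N$ agents instead of the population distribution. We assume Lipschitz coefficients, constant volatilities, and an initial law that is a Lipschitz image of a Gaussian. The benchmark is the best population-dependent control with a given Lipschitz constant. In dimension $d\ge2$, feeding the empirical measure to such a control can change its cost by $N^{-1/d}$. We prove that another control, with the same Lipschitz constant, loses at most $N^{-d/(3d-2)}$ up to logarithms. This exponent exceeds $1/3$ in every dimension, and no convexity, differentiability or ellipticity is needed. Examples without idiosyncratic noise show that the exponent is optimal in the worst case. With a fixed idiosyncratic volatility in $(0,1]$, we show that $1/3$ is still the best exponent valid in all dimensions. When agents interact through a Lipschitz kernel, the upper bound also holds for the $N$-particle problem on which such controls are trained.
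\end{abstract}

\section{Introduction}

Mean field control (MFC) describes a large population of identical agents who cooperate to minimize a social cost~\cite{CD}. If the agents are exposed only to independent noises, their distribution evolves deterministically, and a control has no need to observe it. A common noise makes the distribution random, and a good control must then react to it.

Dayan{\i}kl{\i}, Lauri\`ere and Zhang~\cite{DLZ} learn such population-dependent controls by forward simulation, extending the method of~\cite{CL}. Their controls are Lipschitz and receive a summary of the distribution: a sample of $N$ states, some moments, or a histogram. They ask when the gap created by a summary can be closed (their Remark~3.6), and how large $N$ must be (their Section~6). We address both questions for the first summary, the sample.

The natural guess is discouraging. In high dimension the empirical measure lies at Wasserstein distance about $N^{-1/d}$ from the distribution~\cite{FG}. For unknown distributions, even the single Lipschitz functional $\cW_2$ cannot be estimated at an essentially better rate~\cite{NR}. This suggests that accuracy $\epsilon$ requires observing $\epsilon^{-d}$ agents. We show that $d^{3/2}\epsilon^{-3}$ agents suffice, up to logarithms and a factor that depends on the horizon and on the bounds on the data.

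We make three contributions. All of them concern Lipschitz coefficients and controls, constant volatilities, and an initial law that is a Lipschitz image of a Gaussian. Set
\[
\alpha_1=\frac12,\qquad \alpha_d=\frac{d}{3d-2}\quad(d\ge2).
\]
First, we prove that every Lipschitz population-dependent control can be replaced by one that sees only $N$ agents, has the same Lipschitz constant, and changes the cost by $O(N^{-\alpha_d}(\log N)^{3/2})$. Second, we prove that $\alpha_d$ is the exact worst-case exponent in every dimension. The matching examples have no idiosyncratic noise. With idiosyncratic noise we obtain a weaker lower bound, whose exponent also tends to $1/3$ as $d\to\infty$. Third, for interactions through a Lipschitz kernel, we remove the curse of dimensionality from the comparison in~\cite{DLZ} between the mean field problem and the $N$-particle problem.

The upper bound rests on two facts. The distributions that the common noise is likely to produce can be listed, to accuracy $\epsilon$, with about $1/\epsilon$ bits. Moreover, sampling can increase the distance between two listed distributions by $N^{-1/d}$, but it can decrease it by only much less. A Lipschitz control is constrained only by decreases of distance.

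Section~\ref{sec:back} sets up the problems and Section~\ref{sec:main} states the results. Section~\ref{sec:method} constructs the control, and Section~\ref{sec:ex} gives the examples behind the lower bound. Limitations and earlier work are discussed in Sections~\ref{sec:conc} and~\ref{sec:rel}. The appendices contain the remaining proofs.

\section{Background}\label{sec:back}

States belong to $\RR^d$ with the Euclidean norm, and actions to $\RR^k$ with the maximum norm $|\cdot|_\infty$ (see Remark~\ref{rem:euclid} for the Euclidean norm). The space $\cP^2$ of probability measures on $\RR^d$ with a finite second moment carries the Wasserstein distance $\cW_2$. We write $\gamma$ for the standard Gaussian law on $\RR^d$, and $\mu^{(N)}$ for the empirical measure of $N$ independent draws from $\mu$. If $\mu$ is random, the draws are made conditionally on $\mu$.

Fix $T,V>0$. The class $\VV$ consists of the maps $v:[0,T]\times\RR^d\times\cP^2\to\RR^k$ that are $V$-Lipschitz in each variable and satisfy $|v(0,0,\delta_0)|_\infty\le V$. This is the class of~\cite{DLZ}, with a normalization that keeps the values finite. The Brownian motions $W,W^0,W^1,\dots,W^N$ are $d$-dimensional. They and the initial states are all independent, and $(\cF^0_t)$ is the filtration of the common noise $W^0$.

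\medskip\noindent\textbf{Problem 1 (Full information)} \textit{Minimize over $v\in\VV$
\[
J(v)=\EE\Big[\int_0^Tf(t,X_t,A_t,\mu_t)\dd t+g(X_T,\mu_T)\Big],
\]
where $A_t=v(t,X_t,\mu_t)$, $\mu_t=\Law(X_t|\cF^0_t)$, $X_0\sim\mu_0$, and
\[
\dd X_t=b(t,X_t,A_t,\mu_t)\dd t+\sigma\dd W_t+\sigma_0\dd W^0_t.
\]}

To formalize the sample summary, we divide the infinite population into groups of $N$ agents. The whole population enters the drift and the costs, but an agent's control sees only the current states in its own group.

\medskip\noindent\textbf{Problem 2 ($N$ observed agents)} \textit{Minimize over $v\in\VV$
\[
\hat J^N(v)=\EE\Big[\int_0^Tf(t,\hat X^1_t,\hat A^1_t,\hat\mu_t)\dd t+g(\hat X^1_T,\hat\mu_T)\Big],
\]
where $\hat A^i_t=v(t,\hat X^i_t,\hat\mu^N_t)$, $\hat\mu^N_t=\frac1N\sum_i\delta_{\hat X^i_t}$, $\hat\mu_t=\Law(\hat X^1_t|\cF^0_t)$, $\hat X^i_0\sim\mu_0$, and
\[
\dd\hat X^i_t=b(t,\hat X^i_t,\hat A^i_t,\hat\mu_t)\dd t+\sigma\dd W^i_t+\sigma_0\dd W^0_t,\qquad i=1,\dots,N.
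\]}

\noindent\textbf{Problem 3 ($N$ particles)} \textit{Minimize over $v\in\VV$ the cost $J^N(v)$ obtained from Problem~2 by replacing $\hat\mu$ with $\hat\mu^N$ in $b$, $f$ and $g$.}

\medskip
Problem~3 is the training problem of~\cite{DLZ}. Our main object is the \emph{information gap}
\[
\Gamma_N=\inf_{\VV}\hat J^N-\inf_{\VV}J.
\]

\noindent\textbf{Standing assumption.} For some $L\ge1$, the functions $b,f,g$ are $L$-Lipschitz in each variable, $|b(0,0,0,\delta_0)|\le L$, and $\sigma,\sigma_0\in[0,L]$. The initial law is $\mu_0=\Law(S(G))$, where $G\sim\gamma$ and $S:\RR^d\to\RR^d$ is $L$-Lipschitz with $|S(0)|\le L$.

\medskip
The condition on $\mu_0$ is an addition to~\cite{DLZ}. It covers Gaussian laws, point masses and uniform laws on boxes. All the equations above have unique strong solutions. Unless stated otherwise, $C$ depends only on $L,V,T$, and $C_d$ may also depend on $d$. We take $N\ge2$.

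\medskip\noindent\textbf{Standard tools.} A law $\nu$ satisfies $\LSI(\kappa)$ if $\mathrm{Ent}_\nu(\phi^2)\le2\kappa\int|\nabla\phi|^2\dd\nu$ for smooth $\phi$. We use the following facts~\cite{BGL}. The law $\gamma$ and the Wiener measure, with the Cameron--Martin norm, satisfy $\LSI(1)$. Products preserve $\LSI(\kappa)$. An $M$-Lipschitz map multiplies $\kappa$ by at most $M^2$, and reweighting by a function with values in $[1,M]$ multiplies it by at most $M$. Finally, $\LSI(\kappa)$ implies the Poincar\'e inequality $\mathrm{Var}_\nu(\phi)\le\kappa\int|\nabla\phi|^2\dd\nu$, and it implies that $1$-Lipschitz functions are sub-Gaussian with variance proxy $\kappa$.

We also use the Efron--Stein inequality~\cite{BLM}. If $Z$ is a function of independent variables and $Z^{[j]}$ is obtained by resampling the $j$th one, then $\EE\|Z-\EE Z\|^2\le\frac12\sum_j\EE\|Z-Z^{[j]}\|^2$. By summing over coordinates, this holds for $Z$ with values in a separable Hilbert space.

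\section{Sensitivity to the number of observed agents}\label{sec:main}

\subsection{The information gap}

We write
\[
\varepsilon_N=\min\Big\{C\sqrt d\,\Big(\frac{\log N}{N}\Big)^{1/3},\ C_d\,N^{-\alpha_d}(\log N)^{3/2}\Big\},
\]
where the constants may change from one occurrence to the next.

\begin{theorem}\label{thm:up}
Under the standing assumption, for every $v\in\VV$ there is $v_N\in\VV$ such that
\[
|\hat J^N(v_N)-J(v)|\le\varepsilon_N.
\]
In particular, $\Gamma_N\le\varepsilon_N$.
\end{theorem}

The main step is the following estimate, proved in Section~\ref{sec:method}.

\begin{proposition}\label{prop:est}
Let $v\in\VV$ and let $(\mu_t)$ be its flow in Problem~1. There is $v_N\in\VV$ such that
\[
\int_0^T\EE\Big[\sup_x\big|v_N(t,x,\mu_t^{(N)})-v(t,x,\mu_t)\big|_\infty^2\Big]\dd t\le\varepsilon_N^2.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Take any $v,v'\in\VV$. Let $\hat X^i$ solve Problem~2 under $v'$, and let $X^i$ solve Problem~1 under $v$ with the same initial state and noises. Given $W^0$, the $X^i_t$ are independent with law $\mu_t$. Let $\mu^N_t$ be their empirical measure, and set
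\[
e_t^2=\EE\big|v'(t,X^1_t,\mu^N_t)-v(t,X^1_t,\mu_t)\big|_\infty^2,\qquad e^2=\int_0^Te_t^2\dd t,\qquad D_t=\EE|\hat X^1_t-X^1_t|^2.
\]
By exchangeability, both $\EE\cW_2(\hat\mu^N_t,\mu^N_t)^2$ and $\EE\cW_2(\hat\mu_t,\mu_t)^2$ are at most $D_t$. Since $v'$ is Lipschitz, the mean squared difference of the two actions is at most $CD_t+2e_t^2$. Hence $D_t\le C\int_0^tD_s\dd s+Ce^2$, and Gr\"onwall's lemma gives $D_t\le Ce^2$. As $f$ and $g$ are Lipschitz,
\begin{equation}\label{eq:couple}
|\hat J^N(v')-J(v)|\le Ce.
\end{equation}
Now take $v'=v_N$ from Proposition~\ref{prop:est}.
\end{proof}

The next result, proved in Section~\ref{sec:ex}, shows that the exponent cannot be improved.

\begin{theorem}\label{thm:low}
Let $k=L=V=T=\sigma_0=1$ and $\mu_0=\gamma$. Fix $d\ge1$, $\sigma\in[0,1]$ and $\eta>0$. For every large $N$ there are $b,f,g$, depending on $N$ and satisfying the standing assumption, for which
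\[
\Gamma_N\ge N^{-\alpha-\eta},\qquad
\alpha=\begin{cases}\alpha_d&\text{if }\sigma=0,\\[2pt]
\min\big\{\frac12,\frac{d+5}{3d+4}\big\}&\text{if }\sigma>0.\end{cases}
\]
The bound remains true if the control in Problem~2 may be any measurable function of time and of the $N$ current states.
\end{theorem}

Thus, for $k=L=V=T=1$, the worst gap allowed by the standing assumption is $N^{-\alpha_d+o(1)}$. For each fixed $\sigma\in[0,1]$, the best exponent valid in all dimensions is $1/3$.

\begin{remark}\label{rem:plug}
One cannot take $v_N=v$. Let $b=g=0$, $\sigma=\sigma_0=0$ and $f=|a|$, let $\mu_0$ be uniform on a cube, and let $v=1\wedge\cW_2(\cdot,\mu_0)$. Then $J(v)=0$, while $\hat J^N(v)\ge cN^{-1/d}$. With $f=0$ and $g=\cW_2(\cdot,\mu_0)$ instead, the values of Problems~1 and~3 differ by at least $cN^{-1/d}$. The quantity $\delta_N=N^{-2/d}$ ($d>4$) in~\cite[Corollary~3.4]{DLZ} bounds a squared distance, so for Lipschitz costs it should be replaced there by $\delta_N^{1/2}$.
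\end{remark}

\subsection{The $N$-particle problem}

By Remark~\ref{rem:plug}, evaluating the costs at an empirical measure can by itself produce an error $N^{-1/d}$. The usual interactions, through a mean or a convolution, do not have this defect. We say that the interaction is \emph{through a kernel} if $b,f,g$ depend on $\mu$ only through $\int K(x,y)\mu(\dd y)$, in an $L$-Lipschitz way, where $K$ is an $L$-Lipschitz map into a Euclidean space. The controls still range over all of $\VV$.

\begin{corollary}\label{cor}
Suppose, in addition to the standing assumption, that the interaction is through a kernel. Let $\varepsilon_N'=\varepsilon_N+C\sqrt{(d+k)/N}$. Then
\[
\Big|\inf_\VV J^N-\inf_\VV J\Big|\le\varepsilon_N'.
\]
If $v$ is $\epsilon$-optimal for Problem~3, then $\bar v(t,x,\mu)=\EE\,v(t,x,\mu^{(N)})$ belongs to $\VV$ and is $(\epsilon+\varepsilon_N')$-optimal for Problem~1.
\end{corollary}

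\begin{proof}
By Lemma~\ref{lem:lsi}, every flow of Problem~1 satisfies $\LSI(C)$, so the covariance of $\mu_t$ has trace at most $Cd$. In the notation of the previous proof, conditional independence then gives
\[
\EE\Big|\int K(X^1_t,y)\,(\mu^N_t-\mu_t)(\dd y)\Big|^2\le Cd/N.
\]
The proof of~\eqref{eq:couple} therefore yields $|J^N(v')-J(v)|\le C(e+\sqrt{d/N})$. With $v'=v_N$, this shows $\inf J^N\le\inf J+\varepsilon_N'$.

Coupling samples optimally gives $\EE\cW_2(\mu^{(N)},\nu^{(N)})^2\le\cW_2(\mu,\nu)^2$, so $\bar v\in\VV$ for every $v\in\VV$. We now compare Problem~1 under $\bar v$ with Problem~3 under $v$. Replacing $X^1_t$ inside $\mu^N_t$ by a fresh draw from $\mu_t$ changes the action by at most $Cd/N$ in mean square. Given $W^0$ and $X^1_t$, each coordinate of the new action is a $VN^{-1/2}$-Lipschitz function of the sample, and its mean is the corresponding coordinate of $\bar v(t,X^1_t,\mu_t)$. The Poincar\'e inequality gives $e^2\le C(d+k)/N$. Hence $|J^N(v)-J(\bar v)|\le C\sqrt{(d+k)/N}$, and the remaining claims follow.
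\end{proof}

\section{Method}\label{sec:method}

We now prove Proposition~\ref{prop:est}. Fix $v\in\VV$ and put $B(t,x,\mu)=b(t,x,v(t,x,\mu),\mu)$.

\medskip\noindent\textbf{A dictionary of likely distributions.} For a continuous path $w$, let $Y^w$ solve, on the probability space of $(G,W)$,
\begin{equation}\label{eq:Y}
Y^w_t=S(G)+\int_0^tB(s,Y^w_s+\sigma_0w_s,\mu^w_s)\dd s+\sigma W_t,\qquad\mu^w_s=\Law(Y^w_s+\sigma_0w_s).
\end{equation}
Then $\mu_t=\mu_t^{W^0}$. We call a law \emph{reachable} if it is a translate of some $\Law(Y^w_t)$. With $\|\cdot\|$ the $L^2$ norm on this probability space, Gr\"onwall's lemma gives
\begin{equation}\label{eq:Ylip}
\|Y^w_t-Y^{w'}_t\|\le C\int_0^T|w_s-w'_s|\dd s,\qquad
\|Y^w_t-Y^w_{t'}\|^2\le C|t-t'|\Big(d+\int_0^T|w_s|^2\dd s\Big).
\end{equation}

\begin{lemma}\label{lem:dict}
For every integer $n\ge2$ there is a finite set $\cD$ of reachable laws such that
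\[
\log|\cD|\le Cdn\log n,\qquad\int_0^T\EE\min_{\nu\in\cD}\cW_2(\mu_t,\nu)^2\dd t\le Cd/n^2.
\]
\end{lemma}

\begin{proof}
Let $\xi\in\RR^{dn}$ list the values of $W^0$ at the times $jT/n$, and let $\Pi\xi$ be their linear interpolation. Then $W^0=\Pi\xi+\beta$, where $\beta$ consists of $n$ independent Brownian bridges and is independent of $\xi$. By~\eqref{eq:Ylip}, resampling one bridge changes $Y_t$ by at most $Cd/n^3$ in mean squared norm. The Efron--Stein inequality, applied given $\xi$, shows that for an independent copy $\beta'$ of $\beta$,
\[
\int_0^T\EE\big\|Y_t^{\Pi\xi+\beta}-Y_t^{\Pi\xi+\beta'}\big\|^2\dd t\le Cd/n^2.
\]
By Markov's inequality, this remains true, with a larger $C$, for some deterministic path $\beta'$ with $\int_0^T|\beta'_s|^2\dd s\le Cd$. Fix this path.

Round each coordinate of $\xi$ and $W^0_t$ to the nearest point of $n^{-1}\mathbb Z\cap[-n,n]$, obtaining $\hat\xi$ and $\hat w$. The mean squared error per coordinate is at most $C/n^2$. Round $t$ down to a multiple $\hat t$ of $T/n^2$. By~\eqref{eq:Ylip}, the laws $\Law(Y_{\hat t}^{\Pi\hat\xi+\beta'}+\sigma_0\hat w)$ give the required approximation. There are at most $(2n^2+1)^{d(n+1)+1}$ of them.
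\end{proof}

From now on, each member of $\cD$ is convolved with $\mathcal N(0,N^{-2}I)$. This moves it by at most $\sqrt d/N$ and gives it a smooth positive density. By Lemma~\ref{lem:lsi}, it satisfies $\LSI(C)$. Let $\cD_0=\cD\cup\{\delta_0\}$.

\medskip\noindent\textbf{A substitute for the Wasserstein distance.} For each pair of distinct $\nu,\rho\in\cD_0$, choose Kantorovich potentials:
\begin{equation}\label{eq:dual}
\phi_{\nu\rho}(x)+\phi_{\rho\nu}(y)\le|x-y|^2,\qquad\int\phi_{\nu\rho}\dd\nu+\int\phi_{\rho\nu}\dd\rho=\cW_2(\nu,\rho)^2.
\end{equation}
If $\nu,\rho\in\cD$, we take $|\cdot|^2-2u$ and $|\cdot|^2-2u^*$, where $\nabla u$ is the Brenier map from $\nu$ to $\rho$~\cite{Vil}. The convex functions $u,u^*$ are finite everywhere because the densities are positive. If $\rho=\delta_0$, we take $\phi_{\nu\rho}=|\cdot|^2$, and we let $\phi_{\rho\nu}$ be $0$ at the origin and $-\infty$ elsewhere. For every $\nu\in\cD$, the function $\phi_{\nu\rho}$ is locally Lipschitz and
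\begin{equation}\label{eq:grad}
\|\nabla\phi_{\nu\rho}\|_{L^2(\nu)}=2\cW_2(\nu,\rho).
\end{equation}
Define the \emph{scores}
\[
E_{\nu\rho}(\mu)=\inf_\pi\Big\{\cW_2(\mu,\pi)+\frac{|\int\phi_{\nu\rho}\,\dd(\pi-\nu)|}{\cW_2(\nu,\rho)}\Big\},\qquad E_\nu=\max_{\rho\in\cD_0\setminus\{\nu\}}E_{\nu\rho},
\]
where $\pi$ ranges over the laws in $\cP^2$ that integrate $\phi_{\nu\rho}$. The scores are nonnegative and $1$-Lipschitz on $\cP^2$, and $E_\nu(\nu)=0$. They share the following property of $\cW_2(\cdot,\nu)$.

\begin{lemma}\label{lem:sep}
For all $\nu,\rho\in\cD_0$ and $\mu\in\cP^2$, we have $\cW_2(\nu,\rho)\le E_\nu(\mu)+E_\rho(\mu)$.
\end{lemma}

\begin{proof}
We may assume $D=\cW_2(\nu,\rho)>0$. For competitors $\pi,\pi'$ in the two infima, let
\[
a=\Big|\int\phi_{\nu\rho}\,\dd(\pi-\nu)\Big|+\Big|\int\phi_{\rho\nu}\,\dd(\pi'-\rho)\Big|.
\]
By~\eqref{eq:dual}, $D^2\le\cW_2(\pi,\pi')^2+a$. If $\cW_2(\pi,\pi')\le D$, dividing by $D$ gives $D\le\cW_2(\pi,\pi')+a/D$. Otherwise this inequality is trivial. Apply the triangle inequality through $\mu$ and minimize over $\pi,\pi'$.
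\end{proof}

Unlike $\cW_2(\cdot,\nu)$, the score $E_\nu$ is small on a sample from $\nu$ even when $d$ is large. The next lemma is proved in Appendix~\ref{app:up}.

\begin{lemma}\label{lem:score}
Let $\nu\in\cD$, and let $H\ge\log|\cD_0|$ be a positive integer. Then $\big(\EE E_\nu(\nu^{(N)})^4\big)^{1/2}\le CH/N$. If $H\le N$, then also
\[
\EE E_\nu(\nu^{(N)})^2\le C_d\frac{(\log N)^2}{N}\sum_{j=1}^Hj^{-2/d}.
\]
\end{lemma}

\noindent\textbf{The control.} For each coordinate $j\le k$, define
\[
v_N^j(t,x,\mu)=\min_{\rho\in\cD_0}\big\{v^j(t,x,\rho)+VE_\rho(\mu)\big\}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:est}]
The function $v_N$ is $V$-Lipschitz in each variable. For $\nu,\rho\in\cD_0$, Lemma~\ref{lem:sep} gives
\[
v^j(t,x,\rho)+VE_\rho(\mu)\ge v^j(t,x,\nu)-V\cW_2(\nu,\rho)+VE_\rho(\mu)\ge v^j(t,x,\nu)-VE_\nu(\mu).
\]
Together with the choice $\rho=\nu$, this proves
\begin{equation}\label{eq:key}
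|v_N(t,x,\mu)-v(t,x,\nu)|_\infty\le VE_\nu(\mu)\qquad\text{for all }\nu\in\cD_0,\ \mu\in\cP^2.
\end{equation}
Taking $\mu=\nu=\delta_0$ shows that $v_N$ satisfies the normalization, so $v_N\in\VV$.

Condition on $W^0$, let $\nu\in\cD$ be closest to $\mu_t$, and couple the samples from $\mu_t$ and $\nu$ optimally. By~\eqref{eq:key}, the supremum in the proposition is at most
\[
V\big[E_\nu(\nu^{(N)})+\cW_2(\mu_t^{(N)},\nu^{(N)})+\cW_2(\mu_t,\nu)\big].
\]
By Lemma~\ref{lem:dict}, its integrated mean square is at most
\[
Cd\,(n^{-2}+N^{-2})+C\max_{\nu\in\cD}\EE E_\nu(\nu^{(N)})^2.
\]
Apply Lemma~\ref{lem:score} with $H=\lceil Cdn\log n\rceil$. For $n=\lceil(N/\log N)^{1/3}\rceil$, its first estimate gives the bound $Cd(\log N/N)^{2/3}$.

For $n=\lceil N^{\alpha_d}\rceil$, we have $H\le N$ once $N\ge C_d$, and smaller $N$ are absorbed in the constant. The sum in Lemma~\ref{lem:score} is at most $C_d\log N$ if $d\le2$, and at most $C_dn^{1-2/d}\log N$ if $d\ge3$. In the latter case $\alpha_d(1-2/d)-1=-2\alpha_d$. In both cases we obtain $C_dN^{-2\alpha_d}(\log N)^3$. We keep the better of the two controls.
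\end{proof}

\begin{remark}\label{rem:euclid}
Suppose that actions carry the Euclidean norm. Then the same error bounds hold for a symmetric $\sqrt5V$-Lipschitz control defined on $N$-point empirical measures. Indeed, give $z=(t,x,x^1,\dots,x^N)$ the Hilbert norm $(t^2+|x|^2+\frac1N\sum_i|x^i|^2)^{1/2}$. Let $e(z)$ be the smallest score of its empirical measure, attained at $\nu(z)$. By Lemma~\ref{lem:sep}, $v(t,x,\nu(z))$ is a $\sqrt5V$-Lipschitz function of $(z,e(z)\mathbf 1_z)$, where the $\mathbf 1_z$ are orthonormal vectors in an auxiliary Hilbert space. Extend it by Kirszbraun's theorem, evaluate at $(z,0)$, and average over permutations of the $x^i$. The result satisfies~\eqref{eq:key} with $5V$ in place of $V$.
\end{remark}

\section{Examples}\label{sec:ex}

We prove Theorem~\ref{thm:low} with two tracking problems. In both, $b$ does not depend on the action, $g=0$, and $f=|a-F(\mu)|$, where $F$ is $1$-Lipschitz and $|F(\delta_0)|\le1$. The control $v=F$ has cost zero, and $\hat\mu_t=\mu_t$. It therefore suffices to bound from below the error in estimating $F(\mu_t)$ from $N$ current states.

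\medskip\noindent\textbf{Example 1: Tracking the mean.} Let $b=0$ and $F(\mu)=\int x_1\mu(\dd x)$. Given the $N$ states, $F(\mu_t)$ is Gaussian with variance $(1/t+N/(1+\sigma^2t))^{-1}$. Hence $\Gamma_N\ge cN^{-1/2}$. This proves the theorem whenever $\alpha=1/2$, in particular for $d\le2$.

\medskip\noindent\textbf{Example 2: Tracking a hidden sign.} Let $d\ge3$. The common noise will write $n$ faint signals into the population. Their law depends on the sign of an earlier value of the noise, but their first $P$ moments do not. A Lipschitz function of the whole distribution can read this sign, and a sample cannot.

Fix an even integer $P\ge4$. In this example and in Appendix~\ref{app:low}, the constants $c,C>0$ depend only on $d$ and $P$, and $o(1)$ refers to $n\to\infty$. For a large power $n$ of $2^d$, set $\ell=\log n$ and
\[
h=n^{-1/d},\qquad
\theta=\begin{cases}1&\text{if }\sigma=0,\\h^2n^{-1/P}&\text{if }\sigma>0,\end{cases}\qquad
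r=\sqrt{\theta/n},\qquad\lambda=\frac{\ell^2}{r},\qquad s=\frac{2c_0\ell r^3}{h}.
\]
The small constant $c_0$ is fixed below. Note that $r\le\min\{\theta,h\}$, and that
\[
\zeta:=ns+\sigma\sqrt\theta/h\le Cn^{-c}.
\]

\emph{The spatial modes.} Write $\mathrm{div}_\gamma e=\mathrm{div}\,e-y\cdot e$. Cut $[0,1]^d$ into $n$ cubes of side $h$. Inside the $l$th cube, place a copy of a fixed smooth, compactly supported vector field with nonzero divergence, with its argument rescaled by $h$. Extend it to an odd field $\mathsf V_l$, and multiply it by a constant so that $\|h\,\mathrm{div}_\gamma\mathsf V_l\|_{L^2(\gamma)}^2=1/n$. These constants lie in $[c,C]$. With $\mathsf H$ a Hadamard matrix of order $n$, put
\[
e_j=\sum_l\mathsf H_{lj}\mathsf V_l,\qquad\varphi_j=-h\,\mathrm{div}_\gamma e_j,\qquad j=1,\dots,n.
\]
The $\mathsf V_l$ have disjoint supports. Hence the $\varphi_j$ are orthonormal in $L^2(\gamma)$, and they are centered by integration by parts. For $0\le p\le P+2$ and $a\in\RR^n$, disjointness also gives
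\begin{equation}\label{eq:modes}
|\nabla^pe_j|+|\nabla^p\varphi_j|\le Ch^{-p},\qquad\Big\|\nabla\sum_ja_j\varphi_j\Big\|_{L^2(\dd y)}\le C|a|/h.
\end{equation}

\emph{The drift.} Choose $n$ distinct points $y_j\in3r\mathbb Z^2\cap[0,3\sqrt\theta]^2$, and let $\chi_j(y)=(1-|y-y_j|/r)^+$. Their supports are at distance at least $r$ from one another. Fix a nonzero Lipschitz function $\tau$ with values in $[0,1]$ and support in $[1/3,1/2]$. Let $\cl(x)=\max\{-1,\min\{x,1\}\}$. With $m\in\RR^d$ the mean of $\mu$, define
\begin{align*}
u_j(t,m)&=\frac{c_0}{\lambda h}\,\tau(t/\theta)\,\chi_j(m_2,m_3)\Big[\cos(\lambda m_1)+\cl(m_1/\sqrt\theta)\cos(P\lambda m_1)\Big],\\
b(t,x,a,\mu)&=-\frac{\sigma^2}{2}(x-m)+h\sum_ju_j(t,m)\,e_j(x-m).
\end{align*}
The terms of the sum have disjoint supports, and $\lambda\ge\max\{1/r,1/\theta,1/h\}$. So the last term of $b$ is $Cc_0$-Lipschitz in $(t,x,m)$. We fix $c_0$ so that $b$ is $1$-Lipschitz in each variable.

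For \emph{signals} $u=(u_j(t))_{j\le n}$, consider
\begin{equation}\label{eq:sig}
\dd Y_t=\Big(-\frac{\sigma^2}{2}Y_t+h\sum_ju_j(t)e_j(Y_t)\Big)\dd t+\sigma\dd W_t,\qquad Y_0\sim\gamma.
\end{equation}
The drift is odd, so $Y_t$ is centered. By uniqueness, the state is $X=Y+W^0$, with the signals $u_j(t)=u_j(t,W^0_t)$.

Call continuous signals \emph{admissible} if they are supported in $[0,\theta/2]$ and $\int|u_j|\le s$ for all $j$. Fix $t\in[3\theta/4,\theta]$, and let $\nu^u$ be the law of $Y_t$ in~\eqref{eq:sig}. Set
\[
z_j(u)=s^{-1}\int_0^\theta u_j(q)\dd q,\qquad\hat z_j(\nu)=s^{-1}\int\varphi_j\dd\nu.
\]
Let $w$ be the first coordinate of $W^0$ and $w'$ the next two. The following lemmas are proved in Appendix~\ref{app:low}. Their estimates are uniform in $t$ and in the good path $w'$.

\begin{lemma}\label{lem:signals}
There is a set of ``good'' paths $w'$, of probability at least $c$, for which the signals $u_j(\cdot,W^0)$ are admissible whatever $w$ is. For each good path, there are random admissible signals $u^+$ and $u^-$, each with independent centered components, such that:
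\begin{enumerate}
\item[(i)] Given any value of $w_{\theta/4}$, the signals obtained by replacing $\cl(w/\sqrt\theta)$ with $\pm1$ have a law within $o(1)$ of that of $u^\pm$ in total variation.
\item[(ii)] $\EE\prod_{i=1}^pu^+_j(t_i)=\EE\prod_{i=1}^pu^-_j(t_i)$ for all $j$, all $p\le P$ and all times $t_i$.
\item[(iii)] $\pm\sum_j\EE\big[z_j(u^\pm)^{P+1}\big]\ge cn\ell^{-7P-3}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:response}
We have $\nu^u\le2\gamma$ for all admissible $u$. For the signals of Lemma~\ref{lem:signals},
\begin{align}
\big\|\EE(\nu^{u^+})^{\otimes N}-\EE(\nu^{u^-})^{\otimes N}\big\|_{\rm TV}&\le Cn(s\sqrt N)^{P+1},\label{eq:hide}\\
\EE\big|\hat z(\nu^{u^\pm})-z(u^\pm)\big|^2&\le Cn\zeta^2.\label{eq:read}
\end{align}
\end{lemma}

\emph{The cost.} We use Loeper's inequality~\cite{Loe}: if $\nu,\nu'\in\cP^2$ have Lebesgue densities at most $1$, then
\[
\Big|\int\Psi\,\dd(\nu-\nu')\Big|\le\|\nabla\Psi\|_{L^2(\dd y)}\cW_2(\nu,\nu')\qquad\text{for all }\Psi\in C_c^\infty.
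\]
By~\eqref{eq:modes}, the vector $\hat z$ is $C/(hs)$-Lipschitz on such laws. Let $\mu^\circ$ be the centered translate of $\mu$. Centering does not increase $\cW_2$. So, for a small constant $c_1$, the function
\[
F(\mu)=\frac{c_1hs}{\sqrt n}\sum_j\cl\big(\hat z_j(\mu^\circ)\big)^{P+1}
\]
is $1$-Lipschitz and bounded by $1$ on laws with density at most $1$. These include all translates of $\nu^u$ for admissible $u$. Extend $F$ to $\cP^2$ with the same two bounds, by McShane's theorem and truncation.

\begin{proof}[Proof of Theorem~\ref{thm:low} for $d\ge3$]
Let $n>1$ be the smallest power of $2^d$ with $Ns^2\le n^{-2/P}$. The right side of~\eqref{eq:hide} is then at most $Cn^{-1/P}$. Condition on all coordinates of $W^0$ except $w$, with $w'$ good.

The sum $\sum_jz_j(u^\pm)^{P+1}$ has variance at most $n$. By~\eqref{eq:read}, it differs from $\sum_j\cl(\hat z_j(\nu^{u^\pm}))^{P+1}$ by at most $Cn\zeta$ in $L^1$. Both errors are negligible compared with the mean in Lemma~\ref{lem:signals}(iii). Since $hs\sqrt n=2c_0\ell\theta^{3/2}/n$, with probability $1-o(1)$ we have
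\begin{equation}\label{eq:margin}
\pm F(\nu^{u^\pm})\ge F_*:=c\,\theta^{3/2}n^{-1}\ell^{-7P-2}.
\end{equation}

Choose a universal $R$ such that the event
\[
\mathcal E=\Big\{\sup_{\theta/4\le q\le\theta/2}|w_q-w_{\theta/4}|\le R\sqrt\theta\Big\}
\]
has probability at least $9/10$. Let $\PP^\pm$ denote conditioning on $\pm w_{\theta/4}/\sqrt\theta\in[R+1,R+2]$. These two events are disjoint, are independent of $\mathcal E$, and have probability at least $c$. Under $\PP^\pm$ and on $\mathcal E$, we have $\cl(w/\sqrt\theta)=\pm1$ whenever the signals are nonzero.

The action $\hat A^1_t$ is a function of $w_t$ and of $\mathbf Y=(\hat X^i_t-W^0_t)_{i\le N}$. Both $\mathbf Y$ and $F(\mu_t)$ depend on $w$ only through its path up to $\theta/2$. Given this path and $\mathbf Y$, under $\PP^\pm$ and on $\mathcal E$, the variable $w_t/\sqrt\theta$ has density at least $c$ on $[0,1]$. Consequently,
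\[
\EE|\hat A^1_t-F(\mu_t)|\ge c\inf_a\sum_\pm\EE^\pm\big[\mathbf 1_{\mathcal E}\,|a(\mathbf Y)-F(\mu_t)|\big],
\]
where the infimum is over measurable functions $a$.

Let $Q^\pm=\EE(\nu^{u^\pm})^{\otimes N}$. By Lemma~\ref{lem:signals}(i) and~\eqref{eq:margin}, each term of the sum is at least $F_*\,[Q^\pm(\pm a\le0)-\frac1{10}-o(1)]$. By~\eqref{eq:hide}, $Q^+(a\le0)+Q^-(a\ge0)\ge1-o(1)$. So the sum is at least $F_*/2$. Integrating over good paths and over $t\in[3\theta/4,\theta]$ gives
\[
\Gamma_N\ge c\,\theta^{5/2}n^{-1}\ell^{-7P-2}.
\]
If $\sigma=0$, then $N=n^{3-2/d-2/P+o(1)}$ and $\Gamma_N\ge n^{-1-o(1)}$. If $\sigma>0$, then $N=n^{3+4/d+1/P+o(1)}$ and $\Gamma_N\ge n^{-1-5/d-5/(2P)-o(1)}$. As $P\to\infty$, the resulting exponents tend to $\frac d{3d-2}$ and $\frac{d+5}{3d+4}$. Choosing $P$ large in terms of $\eta$, and using Example~1 when $\alpha=1/2$, completes the proof.
\end{proof}

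\section{Conclusion and limitations}\label{sec:conc}

\noindent\textbf{Conclusion.} Under the standing assumption, a Lipschitz control that observes $N$ agents loses $N^{-\alpha_d+o(1)}$ in the worst case, and $\alpha_d>1/3$ for all $d$. This gives a quantitative form to the view of~\cite{DLZ} that a control need only perform well on the distributions that actually arise. For kernel interactions, Corollary~\ref{cor} also indicates how to use a trained control in an infinite population: average it over samples of the size used in training.

\medskip\noindent\textbf{Limitations.} The results concern information, not computation. The control $v_N$ depends on the model and on $v$, and its dictionary is exponentially large. We do not bound the size of a network that represents it, or the training time. The benchmark is the infimum over $\VV$, which can exceed the value over arbitrary controls. For fixed $\sigma>0$ and $d\ge3$, our two bounds do not match, although both exponents tend to $1/3$. State-dependent volatilities and general initial laws are not covered.

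\section{Related work}\label{sec:rel}

The closest work is~\cite{DLZ}, from which we take Problems~1 and~3, the sample summary and the question of the information gap. Its estimates use the same control at the true and empirical measures, and so inherit the rates of~\cite{FG}. Networks that take particles or measures as inputs are also studied in~\cite{GLPW,PW}. Controls based on subpopulations appear, in discrete time, in~\cite{BBK,AKQ}.

For unrestricted controls, the convergence of $N$-particle values has been quantified in~\cite{CDJS,DDJ,CDJM}, and the optimal rate for Wasserstein-Lipschitz costs is the subject of~\cite{Mun}. For such costs the exponents vanish as $d$ grows, as Remark~\ref{rem:plug} shows they must. Dimension-free rates are known under additional smoothness or convexity; see for example~\cite{DDJ,JL}. These works assume more structure on the dynamics and do not constrain the Lipschitz constant of the control. Problem~2 isolates the cost of limited observation from the error made in evaluating the coefficients. We know of no earlier dimension-free bound, or sharp exponent, for this cost with merely Lipschitz data.

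Several ingredients have precedents. Selecting from a finite family by pairwise tests goes back to Le Cam, Birg\'e~\cite{Bir} and Yatracos~\cite{Yat}. Our scores adapt this idea to $\cW_2$ while remaining $1$-Lipschitz, and the formula for $v_N$ is McShane's extension with scores in place of distances. Dimension-free concentration of Lipschitz functions of empirical measures is used in~\cite{Goz,NR}, and dual Sobolev norms are used for empirical measures in~\cite{AST}. Lemma~\ref{lem:dict} is a functional quantization bound in the sense of~\cite{LP}; a similar cancellation gives order one for randomized time stepping~\cite{KW}. Hiding a functional by matching moments is the method of~\cite{LNS,CaiLow}, applied to Wasserstein distances in~\cite{NR}. In those works the two priors can be chosen freely. In Example~2 they have to be generated by a finite-dimensional Brownian motion through Lipschitz dynamics, and this constraint determines the exponent.

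\appendix
\section{Proofs for Section~\ref{sec:method}}\label{app:up}

The exponent $\alpha_d$ requires a log-Sobolev inequality at every scale, uniformly in $\sigma$. We use the following theorem of Chen, Chewi and Niles-Weed~\cite{CCN}. If the laws $P_y$ all satisfy $\LSI(\kappa)$ and $\chi^2(P_y\|P_{y'})\le M$ for all $y,y'$, then every mixture of them satisfies $\LSI(C(M)\kappa)$, where $C(M)$ depends only on $M$.

\begin{lemma}\label{lem:lsi}
Every reachable law satisfies $\LSI(C)$. So does the law of $X=Y^w_t+z+G'/N$, where $z\in\RR^d$ and $G'\sim\gamma$ is independent of $(G,W)$.

Moreover, there is $\Lambda=C_d\log N\ge1$ with the following property. For each $h\in[1/N,1]$, there is a random label $I$ that takes at most $(\Lambda/h)^d$ ordinary values and one exceptional value $*$. It satisfies $\PP(I=*)\le N^{-8}$, and $\Law(X|I=i)$ satisfies $\LSI(C_dh^2)$ for every ordinary $i$.
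\end{lemma}

\begin{proof}
For fixed $w$, equation~\eqref{eq:Y} is an ordinary SDE whose drift is $C$-Lipschitz in space. For $s\le t$, the variable $Y_t$ is a $C$-Lipschitz function of $Y_s$. It is also a $C\sigma\sqrt{t-s}$-Lipschitz function of the later increments of $W$, in the Cameron--Martin norm. Therefore,
\begin{equation}\label{eq:prop}
\text{starting from an }\LSI(\kappa)\text{ law at time }s\text{ gives an }\LSI\big(C\kappa+C\sigma^2(t-s)\big)\text{ law at time }t.
\end{equation}
This proves the first claims. Adding $G'/N$ increases an LSI constant by at most $N^{-2}\le h^2$, so it remains to construct labels for $Y_t$.

Take $R=C_d\sqrt{\log N}\ge1$ so large that $G$, and each $Y_s-\EE Y_s$, lies outside $[-R,R]^d$ with probability at most $N^{-8}$. Cut this box into at most $(3R^2/h)^d$ cubes of side at most $h/R$, and put $\Lambda=3R^2$. The outside of the box receives the label $*$.

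\emph{Case $\sigma^2t\le h^2$.} Let $I$ be the cube containing $G$. On each edge of a cube, the one-dimensional Gaussian density varies by a factor at most $\mathrm e$. The uniform law on that edge is an $h$-Lipschitz image of a Gaussian. By reweighting and taking products, $\Law(G|I=i)$ satisfies $\LSI(Ch^2)$. Now apply the map $S$ and~\eqref{eq:prop}.

\emph{Case $\sigma^2t>h^2$.} Put $s=t-h^2/\sigma^2$, and let $I$ be the cube containing $Y_s-\EE Y_s$. Given $I=i$, the law of $Y_t$ is a mixture of the transition laws $P_y$ from time $s$ to time $t$, over a set of $y$ of diameter at most $\sqrt d\,h$. By~\eqref{eq:prop}, each $P_y$ satisfies $\LSI(Ch^2)$.

If $Y$ starts from $y'$ at time $s$, then $Y_q+\frac{t-q}{t-s}(y-y')$ starts from $y$ and ends at $Y_t$. It solves the same SDE, with $W$ shifted by an adapted drift of size at most $C|y-y'|/(\sigma(t-s))$. Girsanov's theorem gives
\[
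1+\chi^2(P_y\|P_{y'})\le\exp\Big(\frac{C|y-y'|^2}{\sigma^2(t-s)}\Big)\le\mathrm e^{Cd}.
\]
The theorem of~\cite{CCN} completes the proof.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:score}.} Let $X_1,\dots,X_N$ be independent with law $\nu$, and set
\[
\phi_\rho=\frac{\phi_{\nu\rho}-\int\phi_{\nu\rho}\dd\nu}{\cW_2(\nu,\rho)}.
\]
By~\eqref{eq:grad}, $\|\nabla\phi_\rho\|_{L^2(\nu)}=2$. Taking $\pi=\nu^{(N)}$ in the definition of the score gives
\begin{equation}\label{eq:lin}
E_{\nu\rho}(\nu^{(N)})\le\Big|\frac1N\sum_i\phi_\rho(X_i)\Big|.
\end{equation}
By the Poincar\'e inequality, the left side has mean at most $C/\sqrt N$. It is an $N^{-1/2}$-Lipschitz function of $(X_1,\dots,X_N)$, so it is sub-Gaussian with variance proxy $C/N$. A union bound over at most $\mathrm e^H$ values of $\rho$ proves the first estimate.

If $H\le\Lambda^d$, the second estimate follows from the first, because $H\le\Lambda^2H^{1-2/d}\le\Lambda^2\sum_{j\le H}j^{-2/d}$. Otherwise, put $h=\Lambda H^{-1/d}\in[1/N,1]$ and take the label $I$ of Lemma~\ref{lem:lsi}. It has at most $H\le N$ ordinary values. Write $p_i=\PP(I=i)$, and merge into $*$ the ordinary values with $p_i<N^{-6}$. Then $p_*\le2N^{-5}$. Let $(X_i,I_i)$ be independent copies of $(X,I)$.

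\emph{Step 1: Fluctuations of the labels.} Give the span of the $\phi_\rho$ the Hilbert norm $\|\phi\|=\|\nabla\phi\|_{L^2(\nu)}$. On this finite-dimensional space, define the operator $A\phi=\EE[\phi(X)|I]$, with values in $L^2$. Its rank is at most $H+1$, and its norm is at most $C$ by the Poincar\'e inequality. We claim that its singular values satisfy
\begin{equation}\label{eq:sing}
s_j(A)\le C_d\Lambda j^{-1/d}.
\end{equation}
For $j\le2\Lambda^d$, this follows from the norm bound. For $2\Lambda^d<j\le H+1$, let $I'$ be the label of Lemma~\ref{lem:lsi} at scale $h'=\Lambda(j/2)^{-1/d}\in[h,1]$. Write
\[
\phi(X)=\mathbf 1_{I'\ne*}\EE[\phi(X)|I']+\mathbf 1_{I'\ne*}\big(\phi(X)-\EE[\phi(X)|I']\big)+\mathbf 1_{I'=*}\phi(X),
\]
and apply $\mathbf 1_{I\ne*}\EE[\,\cdot\,|I]$ to each term. The first term gives an operator of rank at most $j/2$. The second gives one of norm at most $C_dh'$, by the Poincar\'e inequality conditionally on $I'$. For the third, the Cauchy--Schwarz inequality bounds the squared $L^2$ norm by
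\[
\sum_{i\ne*}p_i\,\EE[\phi(X)^2|I=i]\,\PP(I'=*|I=i)\le N^{-2}\EE\phi(X)^2\le Ch^2\|\phi\|^2.
\]
Finally, $\mathbf 1_{I=*}A$ has rank at most one. So $A$ is within $C_dh'$ of an operator of rank at most $j/2+1<j$, which proves~\eqref{eq:sing}.

Let $Z=\sup_{\|\phi\|\le1}|\frac1N\sum_i(A\phi)(I_i)|$. The summands are independent and centered. Expanding in an orthonormal basis gives
\begin{equation}\label{eq:Z}
\EE Z^2=\frac1N\sum_js_j(A)^2\le\frac{C_d\Lambda^2}{N}\sum_{j\le H}j^{-2/d}.
\end{equation}

\emph{Step 2: Fluctuations given the labels.} Condition on $I_1,\dots,I_N$, and suppose that none of them is $*$. The $X_i$ are then independent, and their laws satisfy $\LSI(C_dh^2)$. Since $p_i\Law(X|I=i)\le\nu$, we have $\EE[|\nabla\phi_\rho(X)|^2|I=i]\le4/p_i$. By~\eqref{eq:lin} and the Poincar\'e inequality, the square of the conditional mean of $E_{\nu\rho}(\nu^{(N)})$ is at most
\[
M:=4Z^2+\frac{C_dh^2}{N^2}\sum_{i=1}^N\frac{\mathbf 1_{I_i\ne*}}{p_{I_i}}.
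\]
This bound does not depend on $\rho$. Conditionally, each $E_{\nu\rho}(\nu^{(N)})$ is sub-Gaussian with variance proxy $C_dh^2/N$. Hence
\[
\EE\big[E_\nu(\nu^{(N)})^2\,\big|\,I_1,\dots,I_N\big]\le2M+C_dh^2H/N.
\]
Since $\EE[\mathbf 1_{I\ne*}/p_I]\le H$, we have $\EE M\le4\EE Z^2+C_dh^2H/N$.

Some label equals $*$ with probability at most $2N^{-4}$. By the first estimate and the Cauchy--Schwarz inequality, this event contributes at most $CN^{-2}$. We conclude from~\eqref{eq:Z} and $h^2H=\Lambda^2H^{1-2/d}\le\Lambda^2\sum_{j\le H}j^{-2/d}$.\qed

\section{Proofs for Section~\ref{sec:ex}}\label{app:low}

\noindent\textbf{Proof of Lemma~\ref{lem:signals}.} Put $\omega_j(q)=\tau(q/\theta)\chi_j(w'_q)$ and $\Delta=r^2/\ell^2$. Call $w'$ \emph{good} if:
\begin{enumerate}
\item[(a)] $\int\omega_j\le\ell^3r^2$ for all $j$;
\item[(b)] the sets $\{\omega_j>0\}$ are at distance at least $\Delta$ from one another;
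\item[(c)] $\sum_j\int\omega_j\ge c\theta$.
\end{enumerate}
From any starting point, the expected time that planar Brownian motion spends in a disc of radius $r$ before time $\theta$ is at most $\int_0^\theta\min\{1,r^2/q\}\dd q=r^2(1+\ell)$. Khasminskii's lemma states that a nonnegative additive functional with mean at most $1/2$ from every starting point has exponential moment at most $2$. So (a) fails with probability at most $2n\mathrm e^{-c\ell^2}=o(1)$.

If (b) fails, then $w'$ moves by $r$ within time $\Delta$. This has probability at most $C(\theta/\Delta)\mathrm e^{-cr^2/\Delta}=o(1)$. The sum in (c) is at most $\theta$. Its mean is at least $cnr^2=c\theta$, because the density of $w'_q$ on the discs is at least $c/\theta$ for $q\in[\theta/3,\theta/2]$. So good paths have probability at least $c$. Admissibility follows from (a) and the identity $s=2c_0\ell^3r^2/(\lambda h)$.

Fix a good path. Let $U^1,\dots,U^n$ be independent stationary Brownian motions on $\RR/2\pi\mathbb Z$ with volatility $\lambda$, and define
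\[
u^\pm_j(q)=\frac{c_0}{\lambda h}\,\omega_j(q)\big[\cos U^j_q\pm\cos(PU^j_q)\big].
\]
These signals are admissible, with independent centered components.

\emph{(i)} By (b), the times at which some $\omega_j$ is positive can be covered by at most $n\ell^2+1$ intervals in $[\theta/3,\theta/2]$, each involving a single $j$, and separated by gaps of length at least $\Delta$. Over a time at least $\Delta$, the transition law of $\lambda w$ modulo $2\pi$ is within $C\mathrm e^{-\lambda^2\Delta/2}=C\mathrm e^{-\ell^2/2}$ of the uniform law in total variation. Given $w_{\theta/4}$, the restrictions of $\lambda w$ modulo $2\pi$ to these intervals are therefore within $o(1)$ of independent stationary processes. The same is true if we use $U^j$ on the intervals that involve $j$. This proves (i).

\emph{(ii)} Expanding the cosines gives terms $\EE\exp(\mathrm i\sum_{i\le p}a_iU^j_{t_i})$ with $a_i\in\{\pm1,\pm P\}$. By stationarity, such a term vanishes unless $\sum_ia_i=0$. The sign in $u^\pm$ matters only when an odd number of the $a_i$ belong to $\{\pm P\}$. These then sum to a nonzero multiple of $P$, and at least $P$ further indices are needed to cancel them. This is impossible for $p\le P$.

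\emph{(iii)} Let $p=P+1$. If an even number of the $a_i$ belong to $\{\pm P\}$, then $\sum_ia_i$ is odd. So the only surviving terms are the permutations of $(P,-1,\dots,-1)$ and their negatives, and all of them carry the sign in $u^\pm$. Each is the characteristic function of a centered Gaussian variable, so it is positive. It is at least $c$ when all the $t_i$ lie within $\lambda^{-2}$ of one another.

Divide $[0,\theta]$ into $\lceil n\ell^4\rceil$ equal intervals $\mathcal I$, each of length at most $\lambda^{-2}<\Delta$. By (b), each meets at most one set $\{\omega_j>0\}$. Jensen's inequality and (c) give
\[
\pm\sum_j\EE\big[z_j(u^\pm)^{P+1}\big]\ge\frac{c}{(\ell^3r^2)^{P+1}}\sum_{\mathcal I}\Big(\sum_j\int_{\mathcal I}\omega_j\Big)^{P+1}\ge\frac{c\,\theta^{P+1}}{(\ell^3r^2)^{P+1}(n\ell^4)^P}=cn\ell^{-7P-3}.
\]
This completes the proof.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:response}.} The density $\varrho$ of $Y$ with respect to $\gamma$ starts from $1$ and solves
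\[
\partial_t\varrho=\frac{\sigma^2}{2}\mathrm{div}_\gamma\nabla\varrho-h\sum_ju_j\,e_j\cdot\nabla\varrho+\varrho\sum_ju_j\varphi_j.
\]
The Feynman--Kac formula, or the method of characteristics if $\sigma=0$, gives at time $t$
\begin{gather*}
\varrho(y)=\EE\exp\Big(\sum_j\int_0^tu_j(t-q)\varphi_j(\xi_q)\dd q\Big),\\
\dd\xi_q=-\Big(\frac{\sigma^2}{2}\xi_q+h\sum_ju_j(t-q)e_j(\xi_q)\Big)\dd q+\sigma\dd W_q,\qquad\xi_0=y.
\end{gather*}
Hence $|\varrho-1|\le Cns$, and $1/2\le\varrho\le2$ for large $n$.

\emph{Step 1: Dependence on one signal.} Fix $j$ and replace $u_j$ by $\beta u_j$, with $\beta\in[0,1]$. By~\eqref{eq:modes}, all the modes have bounded derivatives as functions of $\xi/h$. Also $\int|u_j|\le s$ and $\sum_i\int|u_i|\le1$. Differentiate the equation for $\xi/h$ pathwise, $p$ times in $\beta$. The result is a linear equation for $\partial_\beta^p\xi/h$. Its source terms are products of lower derivatives, either of total order $p$, or of total order $p-1$ and multiplied by $u_j$. Induction and Gr\"onwall's lemma give $|\partial_\beta^p\xi|\le Chs^p$. It follows that
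\begin{equation}\label{eq:der}
|\partial_\beta^p\varrho|\le Cs^p,\qquad1\le p\le P+1.
\end{equation}
At $\beta=0$, the homogeneous parts of these linear equations do not involve $u_j$. By the same induction, $\partial_\beta^p\varrho(y)|_{\beta=0}$ is the integral of $u_j(t_1)\cdots u_j(t_p)$ against a bounded kernel that depends only on the other signals.

For $p=1$ we need more. The exponential equals $1+O(ns)$, and the terms containing $\partial_\beta\xi$ contribute $O(ns^2)$. Moreover, $\EE|\xi_q-y|\le Chns+C\sigma\sqrt\theta(1+|y|)$. Replacing $\varphi_j(\xi_q)$ by $\varphi_j(y)$ in the remaining term gives
\begin{equation}\label{eq:first}
\|\partial_\beta\varrho-sz_j(u)\varphi_j\|_{L^2(\gamma)}\le Cs\zeta,\qquad\beta\in[0,1].
\end{equation}

\emph{Step 2: Proof of~\eqref{eq:hide}.} Expand $\partial_\beta^{P+1}\varrho^{\otimes N}/\varrho^{\otimes N}$ by the Leibniz rule, and group the terms according to the set of sample indices that are differentiated. There are at most $CN^{P+1}$ groups, and each is bounded by $Cs^{P+1}$ by~\eqref{eq:der}. Each factor $\partial_\beta^p\varrho/\varrho$ is centered under $\varrho\gamma$, so different groups are orthogonal under $(\varrho\gamma)^{\otimes N}$. Therefore
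\[
\|\partial_\beta^{P+1}\varrho^{\otimes N}\|_{L^1(\gamma^{\otimes N})}\le C(s\sqrt N)^{P+1}.
\]
Now change the independent signals from the law of $u^+_j$ to that of $u^-_j$, one index at a time. At step $j$, condition on the other signals and expand $\varrho^{\otimes N}$ in $\beta$ at $0$, to order $P$. By Step~1 and Lemma~\ref{lem:signals}(ii), the two Taylor polynomials have the same expectation. The remainders are at most $C(s\sqrt N)^{P+1}$ in $L^1(\gamma^{\otimes N})$. Summing over $j$ proves~\eqref{eq:hide}.

\emph{Step 3: Proof of~\eqref{eq:read}.} Take $u=u^\pm$, and let $\mathcal R=\varrho-1-s\sum_jz_j(u)\varphi_j$. Norms are now those of $L^2(\gamma)$. Bessel's inequality gives $s|\hat z(\nu^u)-z(u)|\le\|\mathcal R\|$.

By~\eqref{eq:first}, switching off one signal changes $\mathcal R$ by at most $Cs\zeta$. The Efron--Stein inequality then gives $\EE\|\mathcal R-\EE\mathcal R\|^2\le Cns^2\zeta^2$. Since the signals are independent and centered, $\partial_\beta\varrho|_{\beta=0}$ has mean zero. By~\eqref{eq:der}, switching off the signals one after another changes $\EE\varrho$ by at most $Cs^2$ each time. Thus $\|\EE\mathcal R\|=\|\EE\varrho-1\|\le Cns^2\le Cs\zeta$. These two bounds prove~\eqref{eq:read}.\qed

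\end{document}
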